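\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\vt}{\vartheta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\toP}{\xrightarrow{P}}

\title{On the parsimony of non-local mixture priors via fractional moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

F\'uquene, Steel and Rossell showed that a non-local prior multiplies the integrated likelihood of a finite mixture by the posterior mean of a penalty, and that the penalty vanishes at a polynomial rate when there are too many components. Their proof rests on the theorem of Rousseau and Mengersen on overfitted mixtures. We give a short, self-contained proof. A power of the product of the weights only shifts the Dirichlet parameter, so the rate follows from one prior volume bound and the inequalities of Markov and Jensen. The log-likelihood is never expanded, and several regularity conditions drop out. On non-compact parameter spaces the published statement needs conditions that were left implicit. We state them and show by examples that they cannot be omitted.

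\section{Introduction}

A mixture with too many components can reproduce the data-generating density by emptying some components or by making them coincide. Non-local priors (NLPs; \citealp{JR}) vanish at such parameter values. \citet{FSR}, henceforth FSR, developed NLPs for mixtures, and their Theorem~1 quantifies the resulting parsimony. Our contribution is a simpler proof of that theorem.

Let $f_\theta$, $\theta\in\Theta\subset\mathbb{R}^D$, be densities with respect to a $\sigma$-finite measure on $\mathbb{R}^p$. Under model $\Mk$ the observations $\by=(y_1,\ldots,y_n)$ are independent with density
\[
p_\vt=\sum_{j=1}^k\eta_jf_{\theta_j},\qquad \vt=(\theta,\eta)\in\Theta_k=\Theta^k\times\mathcal{E}_k,
\]
where $\mathcal{E}_k$ is the unit simplex. The data come from $p^*=\sum_{i=1}^{k^*}\eta_i^*f_{\theta_i^*}$, which has positive weights and distinct $\theta_i^*$. The symbols $P^*$, $E^*$, $O_P$ and $\toP$ refer to this law. The family is \emph{generically identifiable} if a mixture with positive weights and distinct parameters determines its number of components and, up to relabelling, its weights and parameters.

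The hard part of the theorem is the rate for $k>k^*$. FSR deduce it from Theorem~1 of \citet{RM}, which says that under a Dirichlet prior with parameter below $D/2$ the redundant weights are at most $n^{-1/2+\epsilon}$ a posteriori. The proof of that result bounds the integrated likelihood from below by expanding the log-likelihood. It then bounds the prior mass of the mixtures that are close to $p^*$ and yet have large redundant weights. Related prior mass bounds appear in \citet{CR} and, for Dirichlet process mixtures, in \citet{HRR} and \citet{Asc}. The last of these also obtains its lower bound from a Taylor expansion, controlled by empirical process theory. We know of no other proof of the theorem of FSR.

We keep from \citet{RM} the plan of comparing a prior mass with the integrated likelihood, and simplify both sides. First, we estimate a fractional posterior moment of $\prod_j\eta_j$. This only requires the mass of a whole $L_1$ ball under another Dirichlet prior, which is a product of elementary integrals. Second, we bound the \emph{reciprocal} of the integrated likelihood in expectation, by Jensen's inequality.

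The other ingredients are known, and we reprove them in the form we need. Lemma~\ref{lem:inverse} is an inverse bound of the kind studied by \citet{Chen}, \citet{RM}, \citet{GvH}, \citet{HN} and \citet{MH}, proved by the usual normalisation argument. Its limiting directions are described by \citet{Le}, and the term ``anchor'' is from \citet{Pham}. Neighbourhoods in a R\'enyi divergence of order above one, as in Lemma~\ref{lem:evidence}, are used by \citet{ZG}. The identity in Part~(i) of the theorem goes back to \citet{RT}.

Section~\ref{sec:main} states the theorem and Section~\ref{sec:concl} concludes. The Supplementary material contains the regularity conditions (Section~\ref{sec:cond}), the proof (Section~\ref{sec:proofs}), details for Normal and T mixtures (Section~\ref{sec:normal}) and counterexamples (Section~\ref{sec:examples}).

\section{Prior formulation and parsimony}\label{sec:main}

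Following FSR, the NLP is a local prior $p^L(\vt)=p^L(\theta)p^L(\eta)$ times a penalty,
\[
p(\vt)=d_\vt(\vt)\,p^L(\vt),\qquad d_\vt(\vt)\propto d_\theta(\theta)\prod_{j=1}^k\eta_j^r,\qquad r>0 .
\]
Here $d_\theta\ge0$ is continuous, invariant to relabelling, and zero when two of the $\theta_j$ coincide. The main unbounded example is the MOM-inverse Wishart (MOM-IW) prior for $\theta_j=(\mu_j,\Sigma_j)$. With $A^{-1}=k^{-1}\sum_j\Sigma_j^{-1}$, it has
\[
d_\theta\propto\prod_{i<j}(\mu_i-\mu_j)'A^{-1}(\mu_i-\mu_j),\qquad
p^L(\theta)=\prod_j N(\mu_j;0,gA)\,\mathrm{IW}(\Sigma_j;\nu,S).
\]
For this prior we put $Q=\sum_j\mu_j'A^{-1}\mu_j$.

\subsection{Conditions and main result}

Let $p_k^*$ be the density in $\Mk$ closest to $p^*$ in Kullback--Leibler divergence, so that $p_k^*=p^*$ for $k\ge k^*$, and let
\[
\ell(\vt)=\|p_\vt-p_k^*\|_1 .
\]
For $k\le k^*$ we take, as FSR do, the minimiser $\vt_k^*$ to be unique up to relabelling. Its weights are then positive, because the parameter of an empty component is arbitrary. We write $P^L(\cdot\mid\by)$ and $E^L(\cdot\mid\by)$ for the posterior under $\Mk$ and the local prior.

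\begin{enumerate}[label=\bfseries B\arabic*,leftmargin=*]
\item \emph{$L_1$ consistency.} $P^L(\ell>\epsilon\mid\by)\toP0$ for every $\epsilon>0$.
\item \emph{Continuity.} $p_\vt(y)$ is continuous in $\vt$.
\item \emph{Penalty boundedness.} Either $d_\vt$ is bounded, or the prior is MOM-IW, $k>k^*$ and $E^L(e^{cQ}\mid\by)=O_P(1)$ for some $c>0$.
\item \emph{Non-compact spaces.} (a) If $\ell(\vt)\to0$ along a sequence in which $\theta_j$ leaves every compact subset of $\Theta$, then $\eta_j\to0$. (b) If $k>k^*$, then $\limsup_nE^*P^L(d_\theta>U\mid\by)\to0$ as $U\to\infty$.
\end{enumerate}

Conditions B1--B3 are those of FSR. Condition B4 is a correction. Their proof of Part~(ii) infers from continuity that $d_\vt$ is near its limit whenever $\ell$ is small. This needs compactness, and Part~(ii) is false if either half of B4 is dropped (Examples~\ref{ex:a} and~\ref{ex:b}). B4 holds automatically for compact $\Theta$, as in Binomial mixtures on $[0,1]^p$. Moreover, B4(a) holds for Normal and T mixtures (Section~\ref{sec:normal}), and B4(b) follows from B3.

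Part~(iii) uses the conditions of \citet{RM}, which Section~\ref{sec:cond} states in the form we use.

\begin{thm}\label{thm:main}
Consider a generically identifiable mixture, with integrated likelihoods $p(\by\mid\Mk)$ under the NLP and $p^L(\by\mid\Mk)$ under the local prior.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $p(\by\mid\Mk)=p^L(\by\mid\Mk)\,E^L(d_\vt\mid\by)$.
\item Put $d_k^*=0$ if $k>k^*$ and $d_k^*=d_\vt(\vt_k^*)$ if $k\le k^*$. Under B1, B2 and B4,
\[
P^L(|d_\vt-d_k^*|>\epsilon\mid\by)\toP0\quad\text{for every }\epsilon>0 .
\]
If in addition B3 holds, or $k\le k^*$ and the model is a Normal or T mixture with the MOM-IW prior, then $E^L(d_\vt\mid\by)\toP d_k^*$.
\item Let $k>k^*$, $q>1$ and $p(\vt)\propto d_\theta(\theta)p^L(\theta)\Dir(\eta;q)$. Let $\delta\in(0,D/2)$ and take $p^L(\theta)\Dir(\eta;\delta)$ as local prior, so that $d_\vt\propto d_\theta\prod_j\eta_j^{q-\delta}$. Under B3, A1, A2, A4 and A5,
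\[
P^L\Big(d_\vt>n^{-\frac{k-k^*}{2}(q-\delta)+\epsilon}\,\Big|\,\by\Big)\toP0\quad\text{for every }\epsilon>0 .
\]
\end{enumerate}
\end{thm}

The local prior in Part~(iii) is the one chosen in the proof of FSR, and their constant $\tilde c_k$ can be taken to be one. The case $\delta\ge q$ is included. The MOM-IW case with $k\le k^*$ in Part~(ii) is claimed by FSR with no moment condition, but their argument for it lacks an upper bound on the posterior mean. Lemma~\ref{lem:normal} supplies one.

\section{Conclusions}\label{sec:concl}

The rate in Theorem~\ref{thm:main} has an elementary explanation. In an $L_1$ ball of radius $t$ around $p^*$, a component at distance $\rho$ from the true parameters has weight at most of order $t/\rho^2$. Under $\Dir(\eta;\alpha)$ this costs prior mass $t^\alpha\rho^{-2\alpha}$, which is locally integrable exactly when $\alpha<D/2$. That inequality survives a small change in $\alpha$, which yields fractional moments of both signs. Hence $\prod_j\eta_j$ is of posterior order $n^{-(k-k^*)/2+o(1)}$, and any improvement of the exponent in Part~(iii) has to come from $d_\theta$.

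We have not determined whether B4(b) is automatic for the MOM-IW prior. For that prior and $k>k^*$ we obtain it from B3.

\clearpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Conditions for Part (iii)}\label{sec:cond}

Let $k>k^*$. Given a partition $I_0,\ldots,I_{k^*}$ of $\{1,\ldots,k\}$, with empty blocks allowed, let $v(\vt)$ be the vector formed by $c_j=\eta_j$ for $j\in I_0$ and, for $1\le i\le k^*$,
\begin{gather*}
a_i=\sum_{j\in I_i}\eta_j-\eta_i^*,\qquad b_i=\sum_{j\in I_i}\eta_j(\theta_j-\theta_i^*),\\
M_i=\sum_{j\in I_i}\eta_j(\theta_j-\theta_i^*)(\theta_j-\theta_i^*)' .
\end{gather*}
For $v=(a,b,M,c)$ and functions $\tilde f_j$, put
\[
T_v=\sum_{i=1}^{k^*}\Big\{a_if_{\theta_i^*}+b_i'\nabla f_{\theta_i^*}+\tfrac12\tr(M_i\nabla^2f_{\theta_i^*})\Big\}+\sum_{j\in I_0}c_j\tilde f_j .
\]
When $v=v(\vt)$ and $\tilde f_j=f_{\theta_j}$, this is the second-order expansion of $p_\vt-p^*$. We keep the numbering of \citet{RM}.

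\begin{enumerate}[leftmargin=2.5em]
\item[\bf A1] \emph{$L_1$ rate.} $P^L(\ell>t_n\mid\by)\toP0$, where $t_n=(\log n)^\kappa/\sqrt n$ for some $\kappa\ge0$.
\item[\bf A2] \emph{Regularity.} The $f_\theta$ have a common support and are twice continuously differentiable in $\theta$. There are disjoint closed balls $N_i\subset\Theta$ with centres $\theta_i^*$ and radius $\rho_0>0$ such that $E^*\{(H_i/h_i)^2\}<\infty$, where
\[
H_i=\sup_{\theta\in N_i}(f_\theta+|\nabla f_\theta|),\qquad h_i=\inf_{\theta\in N_i}f_\theta .
\]
\item[\bf A4] \emph{Strong identifiability.} Every sequence in $\Theta$ bounded away from the $\theta_i^*$ has a subsequence along which $f_\theta$ converges almost everywhere. If the $\tilde f_j$ are such limits and $v\ne0$ is a limit of positive multiples of vectors $v(\vt)$, then $T_v$ is not almost everywhere zero.
\item[\bf A5] \emph{Prior.} $p^L(\theta)$ is a continuous positive density, and the marginal density of each subset of $\theta_1,\ldots,\theta_k$ is locally bounded.
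\end{enumerate}

Condition A3 is not needed. Neither are the parts of the original A2 on Fisher information, third derivatives and moments of second derivatives, and its third moments are reduced to second moments. As usual, we take a common support to be part of the meaning of a regular model.

The version of A4 printed in FSR needs interpretation. Taken to the letter it fails in every model, since a component in $I_0$ may be placed at $\theta_1^*$. In their Section~2.1, FSR treat it as strong identifiability in the sense of \citet{HN}, that is, linear independence of the kernels and their first two derivatives at distinct points. On non-compact spaces the kernels are also required to have boundary limits, and the non-zero limits join the independent functions. This implies our A4. Indeed, $T_v=0$ then forces $a=0$, $b=0$ and $M=0$, and $c=0$ follows from $c_j\ge0$ and $\sum_jc_j=-\sum_ia_i$.

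FSR take the prior condition A5 for granted. The clause on marginals is our addition. It is automatic for compact $\Theta$ and for independent components, and it holds for the MOM-IW prior (Section~\ref{sec:normal}). Without it Part~(iii) is false (Example~\ref{ex:c}).

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary lemmas}

In this subsection $m=k-k^*>0$, and A2, A4 and A5 hold. Constants $C$, and those implied by $\lesssim$, do not depend on $\vt$, $t$ or $n$. Let $\Pi_\alpha$ be the prior $p^L(\theta)\Dir(\eta;\alpha)$, and put
\begin{gather*}
\lambda(\alpha)=k^*D+k^*-1+m\alpha,\\
R_n(\vt)=\prod_{l=1}^n\frac{p_\vt(y_l)}{p^*(y_l)},\qquad Z_n=\int R_n\,d\Pi_\delta .
\end{gather*}

\begin{lemma}\label{lem:inverse}
Let $\phi:\Theta\to\mathbb{R}$ be bounded, and twice differentiable at each $\theta_i^*$. Then $\Delta\phi=\sum_j\eta_j\phi(\theta_j)-\sum_i\eta_i^*\phi(\theta_i^*)$ satisfies $|\Delta\phi|\lesssim\ell(\vt)$.
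\end{lemma}

\noindent\textbf{Proof.}
Otherwise there is a sequence of $\vt$ with $\Delta\phi\ne0$ and $\ell/|\Delta\phi|\to0$. Along a subsequence, each $\theta_j$ either tends to some $\theta_i^*$ (put $j\in I_i$), or stays away from all of them while $f_{\theta_j}\to\tilde f_j$ almost everywhere (put $j\in I_0$). Let $v=v(\vt)$. For any $\psi$ that is twice differentiable at the $\theta_i^*$, Taylor's formula gives
\[
\Delta\psi=\sum_{i}\Big\{a_i\psi+b_i'\nabla\psi+\tfrac12\tr(M_i\nabla^2\psi)\Big\}(\theta_i^*)+\sum_{j\in I_0}c_j\psi(\theta_j)+o(|v|),
\]
because the remainder is $o(\sum_i\tr M_i)$. The choice $\psi=\phi$ gives $\Delta\phi=O(|v|)$, so $v\ne0$ and $\ell/|v|\to0$. Along a further subsequence $v/|v|$ tends to a unit vector $u$. The choice $\psi(\theta)=f_\theta(y)$ gives $(p_\vt-p^*)/|v|\to T_u$ almost everywhere. By Fatou's lemma $\|T_u\|_1\le\lim\ell/|v|=0$, which contradicts A4.
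\qed

\begin{lemma}\label{lem:volume}
If $0<\alpha<D/2$, then $\Pi_\alpha(\ell\le t)\lesssim t^{\lambda(\alpha)}$ as $t\to0$.
\end{lemma}

\noindent\textbf{Proof.}
Let $J_i=\{j:\theta_j\in N_i\}$ and $\rho(\theta)=\min(\rho_0,\min_i|\theta-\theta_i^*|)$. Apply Lemma~\ref{lem:inverse} to the coordinates of $(\theta-\theta_i^*)1_{N_i}$, to $1_{N_i}$ and to $\rho^2$. On $\{\ell\le t\}$ we obtain, for all $i$ and $j$,
\begin{equation}\label{eq:three}
\Big|\sum_{l\in J_i}\eta_l(\theta_l-\theta_i^*)\Big|\le Ct,\qquad
\Big|\sum_{l\in J_i}\eta_l-\eta_i^*\Big|\le Ct,\qquad
\eta_j\rho(\theta_j)^2\le Ct .
\end{equation}
So for small $t$ each $J_i$ contains an \emph{anchor}, a component of weight at least $\eta_i^*/(2k)$. There are finitely many choices of the sets $J_i$ and of one anchor in each. Fix one choice, and give the anchor of $J_i$ the label $i$.

A component outside all the balls has $\rho=\rho_0$, so its parameter does not appear in \eqref{eq:three}. Integrating out these parameters leaves a bounded density for the others, by A5. In the coordinates $\eta_2,\ldots,\eta_k$ the Dirichlet density is $\lesssim\prod_{j>k^*}\eta_j^{\alpha-1}$. We now use the three inequalities in turn.

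Given all other variables, the first confines each of $\theta_1,\ldots,\theta_{k^*}$ to a ball of radius $O(t)$, which contributes $t^{k^*D}$. Given the weights of the non-anchors, the second confines each of $\eta_2,\ldots,\eta_{k^*}$ to an interval of length $O(t)$, which contributes $t^{k^*-1}$. By the third, each of the $m$ remaining weights contributes at most
\[
\int_0^{Ct/\rho(\theta_j)^2}\eta^{\alpha-1}\,d\eta\lesssim t^\alpha\rho(\theta_j)^{-2\alpha}.
\]
Finally, $\rho^{-2\alpha}$ is constant outside the balls, and it is integrable over each ball because $2\alpha<D$.
\qed

\begin{lemma}\label{lem:evidence}
For every $\delta>0$, $E^*(1/Z_n)\lesssim n^{\lambda(\delta)/2}$ as $n\to\infty$.
\end{lemma}

\noindent\textbf{Proof.}
Put $t=n^{-1/2}$, and $\eta_j^*=0$ for $j>k^*$. Let $S_n$ be the set where
\[
|\theta_i-\theta_i^*|\le t\ \ (i\le k^*),\qquad \theta_j\in N_1\ \ (j>k^*),\qquad |\eta_j-\eta_j^*|\le t\ \ (j\ge2).
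\]
By A5, $\Pi_\delta(S_n)\gtrsim t^{\lambda(\delta)}$. For large $n$ and $\vt\in S_n$, the mean value theorem gives $|p_\vt-p^*|\lesssim t\sum_iH_i$. Also $p_\vt\gtrsim h_i$ and $p^*\gtrsim h_i$ for every $i$. Hence, by A2,
\[
\int\frac{(p^*)^2}{p_\vt}=1+E^*\frac{(p_\vt-p^*)^2}{p_\vt\,p^*}\le1+Ct^2\sum_iE^*\frac{H_i^2}{h_i^2}\le1+\frac{C'}{n}.
\]
The $n$th power of the left side is $E^*(1/R_n)$. Restricting $Z_n$ to $S_n$ and applying Jensen's inequality to $x\mapsto1/x$, we get
\begin{equation}\label{eq:jensen}
E^*\frac1{Z_n}\le\frac1{\Pi_\delta(S_n)^2}\int_{S_n}E^*\frac1{R_n}\,d\Pi_\delta\le\frac{e^{C'}}{\Pi_\delta(S_n)},
\end{equation}
which proves the lemma.
\qed

\subsection{Proof of Theorem \ref{thm:main}}

We first note that B3 implies
\begin{equation}\label{eq:second}
E^L(d_\theta^2\mid\by)=O_P(1),
\end{equation}
and therefore B4(b). If $d_\vt$ is bounded then so is $d_\theta$, as one sees by taking equal weights. For the MOM-IW prior each factor of $d_\theta$ is at most $2Q$, so $d_\theta^2\lesssim Q^{k(k-1)}\lesssim e^{cQ}$.

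\medskip\noindent\underline{Part (i).}
By Bayes' rule, $p(\by\mid\vt)p(\vt)=p^L(\by\mid\Mk)\,d_\vt(\vt)\,p^L(\vt\mid\by)$. Integrate over $\vt$.

\medskip\noindent\underline{Part (ii).}
Take any sequence of $\vt$ with $\ell\to0$, and with $d_\theta$ bounded if $k>k^*$. We claim that $d_\vt\to d_k^*$. It is enough to treat subsequences along which $\eta$ converges and each $\theta_j$ either converges in $\Theta$ or escapes from every compact set. By B4(a), escaping components have limiting weight zero. Assign them arbitrary parameters to obtain a point $\bar\vt\in\Theta_k$ from these limits. By B2 and Scheff\'e's lemma, $p_{\bar\vt}=p_k^*$.

If $\bar\vt$ has a zero weight, then $k>k^*$, and $d_\vt\to0$ because $d_\theta$ is bounded. Otherwise no component escapes, so $d_\vt\to d_\vt(\bar\vt)$. For $k\le k^*$, $\bar\vt$ is a relabelling of $\vt_k^*$. For $k>k^*$, two of its parameters coincide by generic identifiability. In both cases $d_\vt(\bar\vt)=d_k^*$, which proves the claim.

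Thus for all $\epsilon,U>0$ there is $t>0$ such that
\[
\{|d_\vt-d_k^*|>\epsilon\}\subset\{\ell>t\}\cup\{d_\theta>U\},
\]
where the last set is omitted if $k\le k^*$. Conditions B1 and B4(b) give the first assertion. The second follows from the Cauchy--Schwarz bound
\[
E^L(|d_\vt-d_k^*|\mid\by)\le\epsilon+\Big\{E^L\big((d_\vt-d_k^*)^2\mid\by\big)\,P^L(|d_\vt-d_k^*|>\epsilon\mid\by)\Big\}^{1/2},
\]
together with $d_\vt\lesssim d_\theta$ and \eqref{eq:second}. In the MOM-IW case with $k\le k^*$, \eqref{eq:second} is Lemma~\ref{lem:normal} below.

\medskip\noindent\underline{Part (iii).}
Put $W=n^{m/2}\prod_j\eta_j$, and let $s$ satisfy $0<\delta+s<D/2$. Then
\[
W^s\,d\Pi_\delta=Cn^{ms/2}\,d\Pi_{\delta+s}.
\]
Since $E^*R_n=1$, the integral below has mean $\Pi_{\delta+s}(\ell\le t_n)$. Lemmas~\ref{lem:volume} and~\ref{lem:evidence} therefore give
\begin{align}
E^L\big(W^s1_{\{\ell\le t_n\}}\mid\by\big)&=\frac{Cn^{ms/2}}{Z_n}\int_{\ell\le t_n}R_n\,d\Pi_{\delta+s}\notag\\
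&=O_P\big(n^{ms/2}\,n^{\lambda(\delta)/2}\,t_n^{\lambda(\delta)+ms}\big)=O_P\big((\log n)^{\kappa\lambda(\delta+s)}\big).\label{eq:moment}
\end{align}
Take $s=\gamma(q-\delta)$ with $\gamma>0$ small. By Markov's inequality and A1,
\[
P^L(W^{q-\delta}>n^{\epsilon/2}\mid\by)\le P^L(\ell>t_n\mid\by)+n^{-\gamma\epsilon/2}\,O_P\big((\log n)^{\kappa\lambda(\delta+s)}\big)\toP0 .
\]
Finally $d_\vt=Cd_\theta\,W^{q-\delta}\,n^{-m(q-\delta)/2}$, and $P^L(Cd_\theta>n^{\epsilon/2}\mid\by)\toP0$ by \eqref{eq:second}.
\qed

\medskip
Taking $s=\pm\gamma$ in \eqref{eq:moment} gives $P^L(n^{-\epsilon}\le W\le n^\epsilon\mid\by)\toP1$, the two-sided statement in Section~\ref{sec:concl}.

\section{Normal and T mixtures under the MOM-IW prior}\label{sec:normal}

Here $\theta=(\mu,\Sigma)$, and the degrees of freedom of a T kernel are fixed. We regard distributions as probability measures on the compact space $\mathbb{R}^p\cup\{\infty\}$, with the weak topology, and write $P_\vt$ for the law with density $p_\vt$.

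Suppose that $\theta$ leaves every compact subset of $\Theta$. Along a subsequence, either $|\mu|+\|\Sigma\|\to\infty$ and the kernel tends to the point mass at $\infty$, or $(\mu,\Sigma)$ has a limit with singular $\Sigma$ and the kernel tends to a law on a hyperplane. In both cases the limit is singular with respect to Lebesgue measure. If $\ell\to0$, the limit of $P_\vt$ has no singular part, so B4(a) holds.

The marginal prior density of $(\theta_j)_{j\in J}$ is at most a constant times
\[
\prod_{j\in J}\mathrm{IW}(\Sigma_j;\nu,S)\;E\big\{\det(A^{-1})^{|J|/2}\mid\Sigma_j,\ j\in J\big\}.
\]
This is locally bounded because Wishart matrices have all moments, so A5 holds.

The next lemma is a testing argument in the manner of \citet{Sch}. It uses the Donsker--Varadhan formula \citep[Lemma 1.4.3]{DE}: for probability measures on a Polish space, $\mathrm{KL}(P\,\|\,G)=\sup_h\{Ph-\log Ge^h\}$ over bounded continuous $h$, where $Ph=\int h\,dP$.

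\begin{lemma}\label{lem:normal}
For a Normal or T mixture with the MOM-IW prior and $k\le k^*$, \eqref{eq:second} holds.
\end{lemma}

\noindent\textbf{Proof.}
Let $\Pi$ be the local prior. Under $\Pi$ we have $Q/g\sim\chi^2_{kp}$, so $\int d_\theta^2\,d\Pi<\infty$. Put $K(G)=\mathrm{KL}(P^*\,\|\,G)$ and $K_0=K(P_{\vt_k^*})<\infty$. Let $V\subset\Theta_k$ be a relatively compact open set containing the relabellings of $\vt_k^*$, and let $\mathcal F$ be the closure of $\{P_\vt:\vt\notin V\}$, which is compact.

By the description of limits above, each $G\in\mathcal F$ is some $P_\vt$ with $\vt\notin V$, or is singular, or has an absolutely continuous part dominated by some $p_\vt$ with a zero weight. Uniqueness of $\vt_k^*$ gives $K(G)>K_0$ in every case. So there is a continuous $h$ with $Ge^h<1$ and $P^*h>K_0$. Finitely many of the open sets $\{G:Ge^h<1\}$ cover $\mathcal F$, and for some $\gamma>0$ all of these $h$ have $P^*h>K_0+2\gamma$. If $P_\vt$ lies in such a set, then $E^*\{R_n\exp\sum_lh(y_l)\}=(P_\vt e^h)^n\le1$. Markov's inequality and the law of large numbers give
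\[
\int_{V^c}d_\theta^2R_n\,d\Pi=O_P\big(e^{-n(K_0+2\gamma)}\big).
\]
By dominated convergence, $K(P_\vt)<K_0+\gamma/2$ on a compact neighbourhood $V_0$ of $\vt_k^*$. Jensen's inequality and the law of large numbers give
\[
\frac1n\log\int R_n\,d\Pi\ge\frac{\log\Pi(V_0)}n+\int_{V_0}\frac{\log R_n}{n}\,\frac{d\Pi}{\Pi(V_0)}\ge-K_0-\gamma
\]
with probability tending to one. Hence $E^L(d_\theta^2\mid\by)\le\sup_Vd_\theta^2+O_P(e^{-n\gamma})$.
\qed

\section{Counterexamples on non-compact spaces}\label{sec:examples}

These examples play no part in the proof. They show that B4(a), B4(b) and the clause on marginals in A5 cannot be omitted.

\begin{example}[B4(a)]\label{ex:a}
Let $\Theta=[0,2\pi)$, $f_\theta=N((\cos\theta,\sin\theta)',I)$, $k=k^*=2$ and $p^*=(f_0+f_\pi)/2$. Take the uniform local prior and $d_\vt\propto\eta_1\eta_2(\theta_1^2-\theta_2^2)^2$. The prior charges every Kullback--Leibler neighbourhood of $p^*$, so the posterior concentrates on weak neighbourhoods of $p^*$ \citep{Sch}. In the topology of the circle the model is compact, continuous and identifiable, so in that topology the posterior concentrates at the relabellings of $\vt_2^*$. Thus B1--B3 hold.

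Reflection in the horizontal axis preserves $p^*$ and the prior, and sends $\theta$ to $2\pi-\theta$. So the expected posterior probability that $\{\theta_1,\theta_2\}$ is near $\{2\pi,\pi\}$ tends to $1/2$. There $d_\vt$ is near $9d_2^*$, and both conclusions of Part~(ii) fail.
\end{example}

In the other two examples $f_\theta=N(\theta,1)$, $\Theta=\mathbb{R}$ and $p^*=f_0$, so that A2, A4, B2 and B4(a) hold. Let
\[
S_n=\{\max_{j<k}|\theta_j|\le n^{-1/2},\ \eta_k\le1/n\}.
\]
On this set convexity gives $\int(p^*)^2/p_\vt\le e^{1/n}/(1-1/n)$. If $\Pi_\delta(S_n)\gtrsim n^{-\beta}$ for some $\beta>0$, then $1/Z_n=O_P(n^\beta)$ as in \eqref{eq:jensen}. This has two consequences.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Events of prior probability $o(n^{-\beta})$ have vanishing posterior probability.
\item With posterior probability tending to one,
\[
\ell\lesssim\Big|\sum_j\eta_j\sin\theta_j\Big|+\sum_j\eta_j\min(1,\theta_j^2)\lesssim u_n,\qquad u_n=\frac{\log n}{\sqrt n}.
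\]
In particular A1 and B1 hold.
\end{enumerate}
Fact (F1) follows from $E^*R_n=1$. The first inequality in (F2) follows from $\|f_\theta-f_0-\sin\theta\,\nabla f_0\|_1\lesssim\min(1,\theta^2)$. For the second, note that $\sin y$ and $e^{-y^2/2}$ have means $e^{-1/2}\sin\theta$ and $2^{-1/2}e^{-\theta^2/4}$ under $f_\theta$. Let $\Omega_n$ be the event that both sample means are within $u_n$ of their means under $p^*$, so $P^*(\Omega_n)\to1$. If either mean under $p_\vt$ differs from that under $p^*$ by more than $2u_n$, Hoeffding's inequality gives $E^*(R_n1_{\Omega_n})\le2e^{-(\log n)^2/2}=o(n^{-\beta})$. Such $\vt$ therefore have vanishing posterior probability.

\begin{example}[B4(b)]\label{ex:b}
Let $k=2$, $\delta=1$,
\[
p^L(\theta)\propto(-1-\theta_1\theta_2)_+(1+|\theta|^2)^{-4},\qquad d_\vt\propto(\theta_1-\theta_2)^2(\eta_1\eta_2)^r .
\]
Then $\Pi_1(S_n)\gtrsim n^{-\beta}$ for some $\beta$ that does not depend on $r$. By (F2) the heavier component has $|\theta_j|\le n^{-1/5}$, and $\theta_1\theta_2\le-1$ forces $|\theta_1-\theta_2|\ge n^{1/5}$. By (F1), $\eta_1\eta_2\ge n^{-2\beta}$. For $r<1/(5\beta)$ the penalty therefore tends to infinity in posterior probability, although B1, B2 and B4(a) hold.
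\end{example}

\begin{example}[A5]\label{ex:c}
Let $k=4$ and $\delta<1/2$. Let $\theta_4$ be Cauchy and, given $\theta_4$, let $\theta_1,\theta_2,\theta_3$ be independent $N(0,e^{-\theta_4^2})$. The joint density is continuous and positive, and $\Pi_\delta(S_n)\gtrsim n^{-\delta}(\log n)^{-1/2}$, so we may take $\beta=9\delta/8$. Let $F$ be the prior distribution function of $X=\min_{i<j}|\theta_i-\theta_j|$, and take the bounded penalty $d_\theta\propto\prod_{i<j}F(|\theta_i-\theta_j|)^\gamma$ with $\gamma>0$.

A priori, $F(X)$ is uniform and $\prod_j\eta_j^{-s}$ has finite mean for every $s<\delta$. By (F1), $F(X)\ge1/n$ and $\prod_j\eta_j\ge n^{-5/4}$ with posterior probability tending to one. Then $d_\vt\gtrsim n^{-6\gamma-5(q-\delta)/4}$. For small $\gamma$ and $\epsilon$ this is of larger order than the rate $n^{-3(q-\delta)/2+\epsilon}$ in Part~(iii).
\end{example}

\end{document}
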